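# ReLU Spectral Filters Need $2^{\Omega(n^{1/4})}$ Pieces to Express Shortest-Path Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Eigenformer of Garg (2024) replaces positional encodings by attention scores $\phi_1(\phi_2(L)[i,j])$, where $L$ is the normalized Laplacian and $\phi_1,\phi_2$ are MLPs. If the MLPs are wide enough, these scores express any function of the shortest-path distance on $n$-node graphs. We show that with ReLU activations the filters $\phi_2$ need $2^{\Omega(n^{1/4})}$ linear pieces in total, already at maximum degree 8. The bound holds in exact arithmetic, for arbitrary real weights and an arbitrary readout $\phi_1$. Conversely, $O(n3^n)$ ReLU units suffice, and so does one analytic non-polynomial unit. We also show that depth removes the obstruction when a source node is marked. On bounded-degree graphs, a fixed ReLU filter of constant width and $\lfloor\log_2 n\rfloor+2$ layers give all distances from the source, provided that arithmetic is exact and the other parts of the model may be arbitrarily large.

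## 1 Introduction

A Transformer treats its input as a set, so a Graph Transformer must be told how the nodes are connected. One successful approach adds a learned function of the shortest-path distance (SPD) to every attention score (Ying et al., 2021). Another derives information about node pairs from the spectrum of the Laplacian. In principle the second approach contains the first, since the eigenvalues and eigenspace projections determine the SPD (Zhang et al., 2024; Black et al., 2024).

In practice, the projections are often summed with weights obtained by applying a small network to each eigenvalue. This is the design of Eigenformer (Garg, 2024). Proposition 1 of that paper shows that no distance information has to be lost: for every $n$, one scalar filter and one scalar readout reproduce any function of the SPD on all $n$-node graphs. This supports the paper's case against positional encodings. Its proof uses universal approximation and gives no bound on the size of the networks, while its experiments use filters with 24 to 36 hidden units.

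**Main contributions:** We ask how small the filter in this guarantee can be. The activation of the filter is not specified in Garg (2024), and the answer depends on it.

- We prove that ReLU filters need $2^{\Omega(n^{1/4})}$ linear pieces, counted over all heads and layers. With fewer pieces, there is a graph of maximum degree 8 in which two pairs at different distances receive *exactly* the same spectral scores. For piecewise polynomials of fixed degree $p$, the bound is $2^{\Omega(n^{1/(2p+2)})}$ at maximum degree $4(p+1)$.
- We show that $O(n3^n)$ ReLU units suffice, so the optimal width of a two-layer ReLU filter is $2^{n^{\Theta(1)}}$. A standard argument shows that one analytic non-polynomial unit suffices in exact arithmetic.
- For distances from a marked source, in graphs whose degrees all divide $q$, we show that a ReLU filter with $2q+1$ units suffices at logarithmic depth. This assumes exact arithmetic and no size limit on the rest of the model. If $4\mid q$ and the filters have fewer than about $\sqrt q/5$ breakpoints in total, the depth must be $\Omega_q(n)$.

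## 2 Theoretical Motivations

We first fix notation, and then describe what a piecewise-linear filter cannot detect.

### 2.1 Spectral filters and distances

Input graphs are simple and connected, with $n\ge2$ nodes. We write $d_v$ for the degree of $v$, and $L=I-D^{-1/2}AD^{-1/2}$ for the normalized Laplacian. Its eigenvalues $\lambda_k$ lie in $[0,2]$, and $u_k$ are orthonormal eigenvectors. A *filter* is a function $\phi:\mathbb R\to\mathbb R$, and

$$\phi(L)[i,j]=\sum_{k=1}^n u_k[i]\,u_k[j]\,\phi(\lambda_k).\tag{1}$$

Following Garg (2024), we call $u_k[i]u_k[j]$ the *potential* of the pair at frequency $\lambda_k$. An Eigenformer head applies a softmax to the scores $\phi_1(\phi_2(L)[i,j])$, optionally after adding a feature-attention term. The layer is completed by degree scaling, residual connections, batch normalization and a node-wise feed-forward network (FFN).

A collection of filters *determines distances* on a class of graphs if $SPD[i,j]$ is a function of the numbers (1), with the same function throughout the class. This is necessary if scores are to approximate the SPD with error below $1/2$. For one filter and a finite class it is also sufficient, since $\phi_1$ can interpolate finitely many values.

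A filter has *degree $p$ and breakpoints in $\mathcal B$* if it agrees with a polynomial of degree at most $p$ on every interval disjoint from $\mathcal B$. Continuity is not required. A scalar-input ReLU MLP with hidden widths $w_1,\dots,w_\ell$ has degree 1 and at most $\prod_t(w_t+1)$ pieces, because each unit adds at most one breakpoint to each piece of the preceding layers (cf. Telgarsky, 2016).

### 2.2 Clusters of frequencies

Suppose that the potentials of two pairs differ by a multiple of $(1,-2,1)$ at three equally spaced frequencies. A piecewise-linear filter detects this only if it has a breakpoint in their span. We will make the *entire* difference between two pairs a sum of second differences of this kind, each on an exponentially short interval.

Very close eigenvalues are a classical phenomenon (Wilkinson, 1965), but closeness alone is not enough. The cancellation must be exact in every cluster, since $\phi_1$ can amplify any remainder. The clusters must be movable, since breakpoints can be placed at any known positions. Finally, the two pairs must be at different distances.

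There is also an arithmetic constraint. If all degrees divide $q$, then $q\lambda_k$ is an algebraic integer. Two distinct eigenvalues, however close, therefore have Galois conjugates at least $1/q$ apart. Our lower bound shows that a single score cannot in general exploit this. Our depth result shows that a stack of layers can.

## 3 Size of the Spectral Filter

This section states the results and outlines the arguments. Appendix A contains the complete proofs.

**Note:** We write $\mathbb G_{n,q}$ for the connected $n$-node graphs in which every degree divides $q$. This class contains the connected $q$-regular graphs. For $q=\operatorname{lcm}(1,\dots,\Delta)$ it contains all connected $n$-node graphs of maximum degree at most $\Delta$. Arithmetic is exact throughout, and models are in inference mode. Input edge features record only whether two nodes are equal, adjacent or neither.

### 3.1 A lower bound for attention scores

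**Proposition 1.** *Fix an integer $p\ge0$ and let $q=4(p+1)$. There is $\kappa_p>0$ such that the following holds for all sufficiently large $n$. For every $\mathcal B\subset\mathbb R$ with*

$$|\mathcal B|\le 2^{\kappa_p n^{1/(2p+2)}},$$

*some graph in $\mathbb G_{n,q}$ has nodes $i,j,j'$ such that:*

1. *$2\le SPD[i,j]<SPD[i,j']$;*
2. *an automorphism of the graph exchanges $j$ and $j'$;*
3. *$\phi(L)[i,j]=\phi(L)[i,j']$ for every filter $\phi$ of degree $p$ with breakpoints in $\mathcal B$.*

*In particular, piecewise-linear filters that determine distances on $\mathbb G_{n,8}$ have $2^{\Omega(n^{1/4})}$ breakpoints in total.*

*Proof outline:* We build a signed graph with $O(N^2)$ nodes and two terminals at distance $N$. Let $T_N$ be the Chebyshev polynomial. After rescaling the frequencies, the potential of the terminals is exactly $+1/(2N)$ at each root of $T_N=c+\varepsilon$, exactly $-1/(2N)$ at each root of $T_N=c-\varepsilon$, and zero elsewhere. Here $\varepsilon=2^{-N/2}$, and the edge signs can set $c$ to exponentially many values.

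The terminals thus see only first differences of a filter across tiny intervals. In a Cartesian product of $p+1$ such graphs, they see only differences of order $p+1$. Some choice of $c$ keeps all the intervals away from $\mathcal B$. A doubling construction then removes the signs and gives two pairs at different distances. See Appendix A.1.

### 3.2 Upper bounds for attention scores

**Proposition 2.**

1. *A two-layer ReLU filter with $4n3^n+1$ hidden units determines distances on all connected $n$-node graphs.*
2. *If $\rho:\mathbb R\to\mathbb R$ is analytic and not a polynomial, then a filter of the form $\rho(\beta+\theta(1-\lambda))$ determines distances on all connected graphs.*

*Proof outline:* The entries of the eigenspace projections are algebraic numbers. If the parameters of a ReLU filter are algebraically independent, the number (1) therefore reveals the total potential in each band between consecutive breakpoints. Sufficiently narrow bands show which powers of $I-L$ vanish at $(i,j)$. Part 2 adapts the genericity argument of Amir et al. (2023) and Bravo et al. (2024), and is included for comparison. See Appendix A.2.

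### 3.3 Trading filter width for depth

A model *computes single-source distances* on a class if, given any graph in the class and the node features $\mathbf 1[v=s]$ for any source $s$, it outputs $SPD[s,v]$ at every node $v$. Marking $s=i$ destroys the symmetry in Proposition 1, and a constant-size filter becomes enough.

**Proposition 3.** *For every $q\ge1$ there is a two-layer ReLU filter $\phi$ with $2q+1$ hidden units such that the following holds for every $n\ge2$. Some Eigenformer with $\lfloor\log_2n\rfloor+2$ layers, one head, no feature attention and $\phi_2=\phi$ in every layer computes single-source distances on $\mathbb G_{n,q}$. Its hidden dimension and the widths of $\phi_1$ and the FFNs may depend on $n$.*

*Proof outline:* The filter reveals the entries of the projections onto bands of length less than $1/q$. A function of these entries can also evaluate their Galois conjugates, which are entries of projections onto other sets of eigenvalues. Each further layer intersects one more such set. Any two eigenvalues are separated by one of these sets, so a halving argument recovers all potentials in logarithmically many layers. See Appendix A.3.

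The filter cannot have a size independent of the degrees.

**Proposition 4.** *Let $4\mid q$ and $q\ge25(w+1)^2+2$. Suppose that an Eigenformer with $R$ layers, with or without feature attention, computes single-source distances on $\mathbb G_{n,q}$. If its filters are piecewise linear with at most $w$ distinct breakpoints in total, then*

$$R>\frac{n-2}{(q+2)2^q}-2.$$

*Proof outline:* Taking a product with a signed hypercube moves the spectrum of a path into two intervals on which all filters are affine. In the doubled graph, the asymmetry caused by the source then advances along the path by at most one step per layer. See Appendix A.4.

## 4 Consequences for Eigenformer

**Width and depth of the filter:** Suppose that $m$ ReLU filters, each with $\ell$ hidden layers of width $w$, determine distances on $\mathbb G_{n,8}$. Proposition 1 gives $m(w+1)^\ell\ge2^{\Omega(n^{1/4})}$. If $m$ and $w$ are polynomial in $n$, the filters need $\Omega(n^{1/4}/\log n)$ hidden layers. Cubic splines need $2^{\Omega(n^{1/8})}$ knots on $\mathbb G_{n,16}$.

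**More layers and feature attention:** Take an Eigenformer of any depth whose filters together satisfy the hypothesis of Proposition 1. Run it on the resulting graph with constant node features. By equivariance, $j$ and $j'$ have the same hidden state in every layer, and neither is adjacent to $i$. Hence every head of every layer gives $(i,j)$ and $(i,j')$ the same attention weight, even with feature attention. For the same reason, no decoder can recover the distance of a pair from its two hidden states and its filter entries. An SPD encoding separates the two pairs immediately.

**Graphs of small degree:** At maximum degree four we may take $q=12$. Proposition 3 then uses 25 filter units, and 7 layers when $n=37$. The ZINC models of Garg (2024), whose graphs have up to 37 nodes, use 28 units and 12 layers. This compares only those two hyperparameters, since our other MLPs are not bounded in size.

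**Limitations:** A gap remains between the exponents $n^{1/4}$ and $n$. The lower bound is asymptotic, and its graphs are much larger than the benchmark graphs. The two distances in the construction differ by at most two, so approximate distance computation is not ruled out. Proposition 1 concerns node pairs, and does not give indistinguishable whole graphs. It also does not cover filters that process the entire spectrum jointly, as in Bo et al. (2023). The upper bounds concern expressivity and say nothing about numerical stability or training. We do not know whether the depth in Proposition 3 is optimal.

## 5 Related Work

The closest earlier results concern spectral encodings and the choice of activation in message passing.

**Expressivity of spectral encodings:** Zhang et al. (2024) and Black et al. (2024) compare the complete eigenspace projections with distance-based and walk-based encodings. Flora et al. (2026) show that a truncation to $\Omega(n)$ eigenspaces can fail on graphs that the 1-WL test distinguishes. They use products of a path with dense graphs, and our Proposition 4 uses a similar product. Bechler-Speicher et al. (2026) show that decoding edges from Laplacian tokens with a one-layer Transformer forces the weights to grow with the degree. These bounds are polynomial, and they measure the number of eigenspaces or the size of the weights. Proposition 1 leaves both unrestricted.

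**Activations in graph neural networks:** Aamand et al. (2022) give upper and lower bounds on the ReLU networks needed to simulate 1-WL. In their randomized construction, polylogarithmic size suffices. Khalife and Basu (2023) show that message-passing networks of fixed size with piecewise polynomial activations fail on some trees of depth two. Amir et al. (2023) and Bravo et al. (2024) show that very small analytic networks suffice. A qualitative separation between these families of activations was therefore known for message passing.

**Origins of the tools:** Placing orthogonal matrices along a path and removing them by a change of basis is the clock construction of Feynman (1986). It was applied to entries of matrix functions by Janzing and Wocjan (2007) and Montanaro and Shao (2024). Our weak line is a Hadamard walk (Ambainis et al., 2001). The Chebyshev identity in Lemma 2 is of the kind known for equilateral networks (von Below, 1985) and polynomial mappings (Geronimo and Van Assche, 1988). The doubling is a padded 2-lift (Bilu and Linial, 2006), and the signed hypercube is from Huang (2019). The Galois action on spectral projections is a standard tool of algebraic graph theory.

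We are not aware of an earlier superpolynomial lower bound on the size of a spectral filter that allows exact arithmetic and an arbitrary readout.

## 6 Conclusion

We asked how large a filter must be before spectral attention can reproduce a shortest-path encoding. For two-layer ReLU filters the answer is $2^{n^{\Theta(1)}}$ units, even at maximum degree 8. The guarantee of Garg (2024) therefore has no polynomial-size version for such filters, although one analytic unit suffices in exact arithmetic. With a marked source, bounded degrees and an otherwise unrestricted model, logarithmic depth reduces the required filter width to a constant. The exact exponent and the behaviour at intermediate depths remain open.

## A Proofs

### A.1 Proposition 1

**Notation:** A *signed graph* is a symmetric matrix $H$ with zero diagonal and entries in $\{0,\pm1\}$. Degrees, paths and distances refer to its nonzero entries. A pair $(a,b)$ is *positive* if $a$ and $b$ are connected and every shortest path between them uses only edges of sign $+1$.

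**Step 1: Removing signs.**

**Lemma 1.** *Let $4\mid q$. Let $H$ be a connected signed graph with at most $m$ nodes, all of degree at most $q$ and at least one of degree less than $q$. For every $n\ge(q+2)m+2$ there is a graph in $\mathbb G_{n,q}$, containing two nodes $v^+,v^-$ for each node $v$ of $H$, with the following properties.*

1. *Exchanging every $v^+$ with $v^-$ and fixing all other nodes is an automorphism.*
2. *For every filter $\phi$ and all nodes $u,v$ of $H$,*
$$\phi(L)[u^+,v^+]-\phi(L)[u^+,v^-]=\phi(I-H/q)[u,v].\tag{2}$$
3. *If $(a,b)$ is a positive pair at distance $\ell$, then $SPD[a^+,b^+]=\ell<SPD[a^+,b^-]$.*

*Proof:* Replace each positive edge $uv$ by $u^+v^+$ and $u^-v^-$, and each negative edge by $u^+v^-$ and $u^-v^+$. For each $v$, add $q-\deg_H(v)$ *padding nodes*, each adjacent to $v^+$ and $v^-$. There are now at most $(q+2)m$ nodes. Attach two nonempty pendant paths to one padding node to reach exactly $n$ nodes.

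Every $v^\pm$ has degree $q$, and all other degrees are 1, 2 or 4. The graph is connected, because paths of $H$ lift to it and some padding node joins the two copies of a node. Property 1 is immediate.

Let $\xi_v=(e_{v^+}-e_{v^-})/\sqrt2$. In $L\xi_v$, the two contributions to any padding node cancel, so

$$L\xi_v=\xi_v-\frac1q\sum_uH[u,v]\,\xi_u.$$

The orthonormal vectors $\xi_v$ thus span an invariant subspace on which $L$ acts as $I-H/q$. By property 1, $\xi_u^T\phi(L)\xi_v$ is the left side of (2). This proves property 2.

A path from $a^+$ to $b^\pm$ cannot enter a pendant path. It projects to a walk from $a$ to $b$ in $H$, which is shorter by two for each padding node visited. Its length is therefore at least $\ell$, with equality exactly when it is the lift of a shortest path. All such lifts end at $b^+$, because the pair is positive. ∎

**Step 2: Two kinds of lines.** Fix $k\ge1$, and put

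$$N=2k+2,\qquad\varepsilon=2^{-k-1},\qquad\mathcal C=\{\tfrac12-m2^{-k}:m=0,\dots,2^k-1\}.$$

A *line* consists of a finite set $W$, elements $x,y\in W$, and matrices $B_1,\dots,B_{2k}\in\{0,\pm1\}^{W\times W}$ with $B_t^TB_t=2I$. Each $B_t$ has two nonzero entries in every row and every column.

We view a line as a signed graph on $\{1,\dots,N-1\}\times W$, in which the entry between $(t,u)$ and $(t+1,v)$ is $B_t[v,u]$. We call $t$ the *level*. The *entry node* is $(1,x)$, the *exit node* is $(N-1,y)$, and the *amplitude* is

$$\gamma=2^{-k}(B_{2k}\cdots B_1)[y,x].$$

*The weak line.* Take $W=\mathbb Z_{2k+1}\times\{0,1\}$, $x=(0,1)$ and $y=(2k,1)$. For all $t$, let

$$B_t\,e_{(z,\iota)}=(-1)^\iota e_{(z,0)}+e_{(z+1,1)}.$$

Columns with different $z$ have disjoint supports, and the two columns with the same $z$ are orthogonal. Hence $B_t^TB_t=2I$. A path of $2k$ edges from entry to exit must advance one level and increase $z$ at every step. There is exactly one such path, and all its edges are positive. The amplitude is $2^{-k}=2\varepsilon$.

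*The tuning line.* Write $c\in\mathcal C$ as $c=\frac12-\sum_{t\in S}2^{-t}$ with $S\subseteq\{1,\dots,k\}$. Take $W=\{0,\dots,k\}\times\{0,1\}$ and $x=y=(0,0)$. We call $\{z\}\times\{0,1\}$ *block $z$*.

For $1\le t\le k$, let $Y_t$ act as $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ on each of the following pairs of coordinates, which partition $W$:

- $((0,\iota),(t,\iota))$ for $\iota=0,1$;
- $((z,0),(z,1))$ for $z\notin\{0,t\}$.

Apply the orthogonal matrices $Y_1/\sqrt2,\dots,Y_k/\sqrt2$ to $e_x$ in this order, and call the result $\psi$. Just before step $t$, block $t$ is zero and block 0 has squared norm $2^{1-t}$. Step $t$ moves half of this to block $t$, where it remains. Thus block $t\ge1$ of $\psi$ has squared norm $2^{-t}$.

Let $Z$ be the diagonal matrix that negates the blocks in $S$ and fixes the others. Define

$$(B_1,\dots,B_{2k})=(Y_1,\dots,Y_k,\;Y_k^TZ,\;Y_{k-1}^T,\dots,Y_1^T).$$

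The amplitude is $\psi^TZ\psi=1-2\sum_{t\in S}2^{-t}=2c$.

**Step 3: A pair that sees only first differences.** For $c\in\mathcal C$, define a signed graph $H_c$ as follows. Take two terminals $a,b$ and four disjoint lines, one for each ordered pair $(u,v)\in\{a,b\}^2$. Use the weak line when $u\ne v$, and the tuning line for $c$ when $u=v$. Join $u$ to the entry node and $v$ to the exit node by positive edges.

The maximum degree is 4, and entry nodes have degree 3. The number of nodes is $2+(N-1)(6N-4)\le6N^2$. A path from $a$ to $b$ must cross one of the two weak lines. Hence $(a,b)$ is a positive pair at distance $N$.

Let $T_m$ and $U_m$ be the Chebyshev polynomials of the first and second kind. For $r=1,\dots,N$, let $z_r$ be the inverse of the restriction of $T_N$ to $[\cos\frac{r\pi}N,\cos\frac{(r-1)\pi}N]$. For $|y|<1$, the numbers $z_r(y)$ are the $N$ simple roots of $T_N-y$.

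We have $|T_N'|\le N^2$ on $[-1,1]$, and $|z_r'(y)|=\sqrt{1-z_r(y)^2}\big/\big(N\sqrt{1-y^2}\big)$. Therefore

$$\frac1{N^2}\le|z_r'(y)|\le\frac2N\qquad\text{for }|y|\le\tfrac34.\tag{3}$$

Note that $|c\pm\varepsilon|\le\frac34$ for all $c\in\mathcal C$.

**Lemma 2.** *For every $c\in\mathcal C$ and every function $g:\mathbb R\to\mathbb R$,*

$$g(H_c/\sqrt8)[a,b]=\frac1{2N}\sum_{r=1}^N\Big(g\big(z_r(c+\varepsilon)\big)-g\big(z_r(c-\varepsilon)\big)\Big).\tag{4}$$

*Proof:* Let $\widehat H=H_c/\sqrt8$ and let $z$ be a non-real complex number. Chebyshev polynomials below are evaluated at $z$.

Consider one line, and let $V_t=2^{-(t-1)/2}B_{t-1}\cdots B_1$, with $V_1=I$. These matrices are orthogonal, and $V_{t+1}^TB_tV_t=\sqrt2\,I$. Conjugation by $\bigoplus_tV_t$ therefore turns the submatrix of $\widehat H$ on this line into $\frac12P\otimes I$, where $P$ is the adjacency matrix of the path on $N-1$ nodes.

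For the path on $m$ nodes, $\det(2zI-P)=U_m$. By Cramer's rule, the resolvent of the line's submatrix has the diagonal entry $2U_{N-2}/U_{N-1}$ at both the entry and the exit node. Its entry between these two nodes is $2\gamma/U_{N-1}$, where $\gamma=V_{N-1}[y,x]$ is the amplitude.

Now take the Schur complement of $zI-\widehat H$ onto $\{a,b\}$. Each terminal has four edges of weight $1/\sqrt8$, and two of them lead to the two ends of its tuning line. Both diagonal entries are therefore

$$z-\frac18\cdot\frac{4\cdot2U_{N-2}+2\cdot2(2c)}{U_{N-1}}=\frac{T_N-c}{U_{N-1}},$$

where we used $zU_{N-1}-U_{N-2}=T_N$. The two weak lines give the off-diagonal entry

$$-\frac18\cdot\frac{2\cdot2(2\varepsilon)}{U_{N-1}}=-\frac{\varepsilon}{U_{N-1}}.$$

Inverting this $2\times2$ matrix and using $T_N'=NU_{N-1}$, we obtain

$$(zI-\widehat H)^{-1}[a,b]=\frac{\varepsilon\,U_{N-1}}{(T_N-c)^2-\varepsilon^2}=\frac1{2N}\left(\frac{T_N'}{T_N-(c+\varepsilon)}-\frac{T_N'}{T_N-(c-\varepsilon)}\right).$$

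On the right, $T_N'/(T_N-y)=\sum_r(z-z_r(y))^{-1}$. The left side is $\sum_\mu\Pi_\mu[a,b]/(z-\mu)$, where $\Pi_\mu$ are the eigenspace projections of $\widehat H$. Comparing residues gives (4). ∎

**Step 4: Differences of order $p+1$.** Let $c_0=c\in\mathcal C$ and $c_1=\dots=c_p=\frac12$. Form the Cartesian product

$$H=\sum_{l=0}^pI^{\otimes l}\otimes H_{c_l}\otimes I^{\otimes(p-l)},$$

and put $\mathbf a=(a,\dots,a)$ and $\mathbf b=(b,\dots,b)$. This signed graph has at most $(6N^2)^{p+1}$ nodes and maximum degree $q=4(p+1)$.

Each edge of $H$ moves one coordinate along an edge of its factor and has the sign of that edge. A shortest path from $\mathbf a$ to $\mathbf b$ follows a shortest path in every factor. Hence $(\mathbf a,\mathbf b)$ is a positive pair at distance $(p+1)N$. The neighbours of $\mathbf a$ have degree $q-1$.

Let $\phi$ have degree $p$ and breakpoints in $\mathcal B$, and put $g(z)=\phi(1-\sqrt8\,z/q)$. Then $g$ has degree $p$ and breakpoints in $\mathcal B'=\{q(1-\beta)/\sqrt8:\beta\in\mathcal B\}$. Tensor products of eigenvectors of the factors form an eigenbasis of $H$, with eigenvalues adding and potentials multiplying. Applying (4) in each factor gives

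$$\phi(I-H/q)[\mathbf a,\mathbf b]=\frac1{(2N)^{p+1}}\sum_{\mathbf r\in\{1,\dots,N\}^{p+1}}\;\sum_{\mathbf s\in\{\pm1\}^{p+1}}s_0\cdots s_p\;g\Big(\sum_{l=0}^pz_{r_l}(c_l+s_l\varepsilon)\Big).\tag{5}$$

Fix $\mathbf r$. By (3), all arguments of $g$ in the inner sum lie in the closed interval $J_{\mathbf r}(c)$ with centre $\sum_lz_{r_l}(c_l)$ and radius $\delta=2(p+1)\varepsilon/N$.

The inner sum is a $(p+1)$-fold finite difference of $g$, with steps $z_{r_l}(c_l+\varepsilon)-z_{r_l}(c_l-\varepsilon)$. Such a difference annihilates polynomials of degree at most $p$. The inner sum therefore vanishes if $J_{\mathbf r}(c)\cap\mathcal B'=\emptyset$.

**Step 5: Avoiding the breakpoints.** Fix $\mathbf r$ and $\beta\in\mathcal B'$. If $\beta$ lies in both $J_{\mathbf r}(c)$ and $J_{\mathbf r}(c')$, then $|z_{r_0}(c)-z_{r_0}(c')|\le2\delta$. By (3),

$$|c-c'|\le2\delta N^2=2(p+1)N\,2^{-k}.$$

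The pair $(\mathbf r,\beta)$ thus excludes at most $2(p+1)N+1\le qN$ of the $2^k$ values of $c$. Consequently, if

$$|\mathcal B|<\frac{2^k}{qN^{p+2}},\tag{6}$$

then some $c\in\mathcal C$ makes (5) vanish for all filters of degree $p$ with breakpoints in $\mathcal B$.

Choose the largest $k$ with $(q+2)(6N^2)^{p+1}+2\le n$. Then $k=\Theta_p(n^{1/(2p+2)})$. For large $n$, condition (6) holds whenever $|\mathcal B|\le2^{k/2}$, which fixes the choice of $\kappa_p$.

Apply Lemma 1 to the component of $H$ containing $\mathbf a$. Passing to this component does not change the entry (5). The nodes $i=\mathbf a^+$, $j=\mathbf b^+$ and $j'=\mathbf b^-$ have the three required properties. ∎

### A.2 Proposition 2

We write $\overline{\mathbb Q}$ for the algebraic numbers and $\mathbf 1_J$ for the indicator of a set $J$.

**Lemma 3.** *For every integer $h\ge1$ there are a two-layer ReLU filter $\phi$ with $2h+1$ hidden units and $2h+1$ disjoint intervals, called bands, with the following properties. The bands cover $[0,2]$, each meets $[0,2]$, and each has length less than $1/h$. Across all graphs and pairs, the value $\phi(L)[i,j]$ determines $I[i,j]$, $L[i,j]$, and $\mathbf 1_J(L)[i,j]$ for every band $J$.*

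*Proof:* Choose $\beta_0<0<\beta_1<\dots<\beta_{2h}<2<\beta_{2h+1}$ with consecutive gaps less than $1/h$. These conditions define a nonempty open set. We may therefore choose the $\beta_r$, together with real weights $\theta_0,\dots,\theta_{2h}$, to be algebraically independent. The bands are $(\beta_r,\beta_{r+1}]$, and

$$\phi(\lambda)=\sum_{r=0}^{2h}\theta_r\operatorname{ReLU}(\lambda-\beta_r).$$

Let $Q_r=\mathbf 1_{(\beta_r,\infty)}(L)$. The entries and eigenvalues of $L$ are algebraic. By Lagrange interpolation, so are the entries of $Q_r$ and $LQ_r$. Now

$$\phi(L)[i,j]=\sum_{r=0}^{2h}\Big(\theta_r\,(LQ_r)[i,j]-\theta_r\beta_r\,Q_r[i,j]\Big),$$

and the numbers $\theta_r,\theta_r\beta_r$ are linearly independent over $\overline{\mathbb Q}$. The left side thus determines all $(LQ_r)[i,j]$ and $Q_r[i,j]$. Finally, $Q_0=I$, $Q_{2h+1}=0$, and the band projections are $Q_r-Q_{r+1}$. ∎

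(1) Apply Lemma 3 with $h=2n3^n$. Suppose that $\phi(L)[i,j]=\phi(L')[i',j']$ for two pairs in $n$-node graphs, at distances $\ell<\ell'$. Since the value determines $I[i,j]$, we have $1\le\ell<n$.

There is a function $g$, constant on each band, with $|g(\lambda)-(1-\lambda)^\ell|\le\ell/h$ on $[0,2]$. Lemma 3 gives $g(L)[i,j]=g(L')[i',j']$. Matrix entries are bounded by the operator norm, and $(I-L')^\ell[i',j']=0$. Hence

$$(I-L)^\ell[i,j]\le2\ell/h<3^{-n}.$$

On the other hand, let $v_0,\dots,v_\ell$ be a shortest path from $i$ to $j$. Every node has at most three neighbours on this path, so $\sum_td_{v_t}\le3n$. Also $d\le3^{d/3}$ for every positive integer $d$. Since $I-L$ has nonnegative entries,

$$(I-L)^\ell[i,j]\ge\prod_{t=0}^{\ell}d_{v_t}^{-1}\ge3^{-n}.$$

This is a contradiction.

(2) Each derivative of $\rho$ has countably many zeros. Choose $\beta$ with $\rho^{(t)}(\beta)\ne0$ for all $t\ge0$, and put $\phi_\theta(\lambda)=\rho(\beta+\theta(1-\lambda))$.

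The function $\theta\mapsto\phi_\theta(L)[i,j]$ is analytic on $\mathbb R$. Its Taylor coefficients at 0 are $\rho^{(t)}(\beta)(I-L)^t[i,j]/t!$, so it vanishes there to order exactly $SPD[i,j]$. Two pairs at different distances thus give different analytic functions, which agree at only countably many $\theta$. There are countably many graphs and pairs, so some $\theta$ avoids every coincidence. ∎

### A.3 Proposition 3

Take the filter $\phi$ and the bands of Lemma 3 with $h=q$, and write $K=\phi(L)$. For a graph with source $s$, define colours by

$$\chi^0(v)=\mathbf 1[v=s],\qquad\chi^{t+1}(v)=\Big(\chi^t(v),\ \{\!\{(K[v,u],\chi^t(u)):u\text{ a node}\}\!\}\Big),$$

where double braces denote a multiset. Let $R=\lfloor\log_2n\rfloor+2$. We first show that $\chi^R(v)$ determines $SPD[s,v]$ on $\mathbb G_{n,q}$, and then that Eigenformer computes these colours.

**Step 1: Conjugate bands.** Let $M=I-D^{-1}A=D^{-1/2}LD^{1/2}$. This matrix is diagonalizable with the spectrum of $L$, and $qM$ has integer entries. For $C\subseteq\overline{\mathbb Q}$, let $F_C$ be the sum of the spectral projections of $M$ for its eigenvalues in $C$. Then $F_CF_{C'}=F_{C\cap C'}$.

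Let $\tau$ be a field automorphism of $\overline{\mathbb Q}$. Since $M$ is rational, $\tau$ permutes its eigenvalues. The projection for $\lambda$ is $\prod_{\mu\ne\lambda}(M-\mu I)/(\lambda-\mu)$, with the product over the other distinct eigenvalues. Applying $\tau$ entrywise gives $\tau(F_C)=F_{\tau C}$.

A *conjugate band* is a set $C=\tau(J\cap\overline{\mathbb Q})$, where $J$ is a band and $\tau$ is an automorphism. For such a set,

$$F_C[v,u]=\tau\Big(\sqrt{d_u/d_v}\;\mathbf 1_J(L)[v,u]\Big).$$

By Lemma 3, this is a function of $(K[v,u],d_v,d_u)$ that does not depend on the graph. Moreover, $\chi^1(v)$ determines $d_v$, which is the number of nodes $u$ with $L[v,u]<0$.

Let $C_1,C_2,\dots$ be conjugate bands. Put $y_0=e_s$ and $y_t=F_{C_t}y_{t-1}$. Since $y_t[v]=\sum_uF_{C_t}[v,u]\,y_{t-1}[u]$, induction on $t\ge0$ shows that

$$y_t[v]=F_{C_1\cap\dots\cap C_t}[v,s]\quad\text{is a function of }\chi^{t+1}(v),\tag{7}$$

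with the same function for all graphs. For $t=0$ the intersection means $\overline{\mathbb Q}$.

**Step 2: Halving.** Take two graphs in $\mathbb G_{n,q}$, with sources $s,s'$ and nodes $v,v'$ that have the same colour $\chi^R$. Let $\Lambda\subset[0,2]$ be the union of their spectra. It has at most $2n$ elements and is preserved by every automorphism. For $\lambda\in\Lambda$, put

$$\nu(\lambda)=F_{\{\lambda\}}[v,s]-F'_{\{\lambda\}}[v',s'].$$

By (7), $\nu$ sums to zero over every intersection of at most $R-1=\lfloor\log_2(2n)\rfloor$ conjugate bands.

Any two distinct $\lambda,\mu\in\Lambda$ lie in two disjoint conjugate bands. Indeed, $q(\lambda-\mu)$ is a nonzero algebraic integer, so the product of its conjugates is a nonzero integer. Some automorphism $\tau$ therefore satisfies $|\tau\lambda-\tau\mu|\ge1/q$. The points $\tau\lambda,\tau\mu\in[0,2]$ lie in different bands, and applying $\tau^{-1}$ gives the claim.

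Suppose that $\nu\ne0$, and let $X_0$ be its support. As long as $|X_{t-1}|\ge2$, choose two disjoint conjugate bands that both meet $X_{t-1}$. One of them contains at most half of $X_{t-1}$. Call it $C_t$, and set $X_t=X_{t-1}\cap C_t$.

After $t\le\lfloor\log_2(2n)\rfloor$ steps, $X_t$ is a single point $\lambda$. The sum of $\nu$ over $C_1\cap\dots\cap C_t$ is then $\nu(\lambda)\ne0$, a contradiction.

Thus $\nu=0$, and $(I-M)^m[v,s]=(I-M')^m[v',s']$ for every $m\ge0$. The distance is the least $m$ for which this entry is nonzero, so the two distances agree.

**Step 3: Realization by Eigenformer.** Set the edge-feature weights to zero, and set degree scaling and batch normalization to the identity. A one-head layer is then

$$x_v'=x_v+W\sum_u\alpha[v,u]\,x_u,\qquad x_v^{\mathrm{new}}=x_v'+\operatorname{FFN}(x_v'),$$

where $\alpha[v,\cdot]$ is the softmax of $\phi_1(K[v,\cdot])$ and $W$ is a free matrix.

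Only finitely many colours $\chi^0,\dots,\chi^R$ and finitely many entries $\omega$ of $K$ occur on $\mathbb G_{n,q}$. A two-layer ReLU MLP can take any prescribed values on a finite set. Choose algebraically independent positive numbers $\eta_\omega$, and let $\phi_1(\omega)=\log\eta_\omega$.

Split the hidden state into two blocks of equal, sufficiently large dimension. Suppose that the first block of each $x_v$ is the one-hot vector of $\chi^t(v)$ and that the second is zero. An affine input embedding achieves this for $t=0$. Let $W$ copy the first block into the second. The second block of $x_v'$ then has coordinates $f_\chi/f$, indexed by colours $\chi$, where

$$f_\chi=\sum_{u:\,\chi^t(u)=\chi}\eta_{K[v,u]},\qquad f=\sum_\chi f_\chi.$$

By algebraic independence, these numbers determine the corresponding rational functions in the variables $\eta_\omega$. Exactly one nonzero coordinate belongs to a colour carrying the source bit, and it equals $\eta_{K[v,s]}/f$.

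By Lemma 3, $K[v,v]\ne K[v,u]$ for $u\ne v$, so the linear form $f$ involves at least two variables. The fraction $\eta_{K[v,s]}/f$ is therefore in lowest terms. Its numerator has coefficient 1, so it determines $f$. Every $f_\chi$ is then determined, and the coefficients of these forms give the multiset in $\chi^{t+1}(v)$.

Hence $x_v'$ determines $\chi^{t+1}(v)$. As $x_v'$ takes finitely many values, the FFN can restore the assumed form of the hidden state with $t+1$ in place of $t$. In layer $R$ it produces the distance instead, which is a function of $\chi^R(v)$ by Step 2. ∎

### A.4 Proposition 4

Suppose that the stated inequality fails, so that $n\ge(q+2)2^q(R+2)+2$. For each filter $\phi$ of the model, put $g(z)=\phi(1-z/q)$. These functions have at most $w$ breakpoints in total. The sets

$$[-5r-2,\,-5r+2]\cup[5r-2,\,5r+2],\qquad r=1,\dots,w+1,$$

are disjoint, so one of them contains no breakpoint. Fix this $r$, and let $m=25r^2\le q-2$.

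Define signed hypercubes by $E_0=(0)$ and

$$E_{t+1}=\begin{pmatrix}E_t&I\\I&-E_t\end{pmatrix}.$$

By induction, $E_t$ is connected and $t$-regular, and $E_t^2=tI$. Let $\Pi_\pm$ be the projections for the eigenvalues $\pm5r$ of $E_m$.

Let $P$ be the adjacency matrix of the path on $\{0,\dots,R+1\}$, and put $H=E_m\otimes I+I\otimes P$. We call the path coordinate of a node its *level*. Since $\|P\|\le2$, each matrix $g(\pm5rI+P)$ is affine in $P$. Therefore

$$g(H)=\sum_\pm\Pi_\pm\otimes g(\pm5rI+P)$$

vanishes between nodes whose levels differ by at least two.

The graph $H$ has at most $2^q(R+2)$ nodes and maximum degree at most $q$. Its nodes of level 0 have degree $m+1<q$, so Lemma 1 applies. Fix a hypercube node $o$, and put $a=(o,0)$ and $b=(o,R+1)$. The only shortest path between them stays at $o$, so the pair is positive. Take $a^+$ as the source.

We claim that after $t$ layers, $v^+$ and $v^-$ have the same hidden state whenever the level of $v$ exceeds $t$. This holds for $t=0$.

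Assume the claim for $t$, and let $v$ have level greater than $t+1$. Let $\pi$ exchange $u^+$ and $u^-$ for all $u$ of level greater than $t$, and fix every other node. By assumption, $\pi$ preserves the hidden states after $t$ layers. Moreover, for every node $x$ and every filter of the model,

$$\phi(L)[v^+,x]=\phi(L)[v^-,\pi x].$$

If $x=u^\pm$ with $u$ of level at most $t$, this follows from (2) and $g(H)[u,v]=0$. At all other nodes, $\pi$ agrees with the automorphism of Lemma 1. The same identity holds for $\phi(\lambda)=\lambda$, so the edge features also match.

The nodes $v^+$ and $v^-$ thus have the same degree and the same state. They also see the same multiset of states, filter entries and edge features. Their updates coincide, which proves the claim.

Since $b$ has level $R+1$, the model gives $b^+$ and $b^-$ the same output. By Lemma 1, their distances from the source differ, which is a contradiction. ∎
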